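\documentclass[11pt,twoside]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eo}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm{d}}

\title[Determinacy of the funding-liquidity spread]{Determinacy of the funding-liquidity spread in G\^arleanu--Pedersen economies with volatility-dependent margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when fundamentals determine the spread between unsecured and secured interest rates. The setting is a one-tree G\^arleanu--Pedersen economy whose dividend is a geometric Brownian motion. Unconstrained households have power utility and assign finite utility to the dividend. Banks have logarithmic utility and a greater appetite for risk. They finance long positions subject to a margin $m(z)\in(0,1)$, which depends continuously on the endogenous stock volatility $z$. We prove that every such economy has exactly one equilibrium if and only if $m(z)$ is nondecreasing and $m(z)/z$ is nonincreasing. Uniqueness holds among all equilibria in a Brownian filtration, so it excludes path-dependent equilibria, Brownian sunspots and bubbles. For every other margin rule, we construct an economy with logarithmic households and optimistic banks that has a continuum of equilibria with self-fulfilling funding crises. In the determinate case, we derive term rates and describe the long-run behaviour of the spread.
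\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Since the crisis of 2007--2009, unsecured term rates have exceeded their secured and overnight counterparts by amounts that interest rate models cannot ignore. Part of this difference is attributed to \emph{roll-over risk}: a bank that funds itself at short maturities may find funding expensive when it has to refinance (see \cite{FT13,BMSS23}). Term structure models describe this risk by a \emph{funding-liquidity spread} $\varphi$, which is usually an input of the model.

Fontana, Pavarana and Runggaldier \cite{FPR23} take a step towards explaining $\varphi$. They derive it from the postulate that the marginal utility of a representative investor prices the rolled-over borrowing account. In their conclusions, they ask for an equilibrium explanation along the lines of G\^arleanu and Pedersen \cite{GP11}, where the spread is the shadow cost of a margin constraint on banks.

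An equilibrium explains the spread only if it determines it, and here there is reason for doubt. The risk that a constrained bank can carry depends on the volatility of its collateral. That volatility depends in turn on how much risk banks carry, now and in the future. If margins also react to volatility, one obtains the margin spirals of \cite{BP09}. A funding crisis might then occur merely because it is expected.

Our first and main contribution identifies the margin rules for which this can happen. We consider economies with a geometric Brownian dividend, unconstrained households with power utility, and logarithmic banks that have a greater appetite for risk and hold long positions. Households assign finite utility to the dividend. The margin is a continuous function $m$ of the stock volatility, with values in $(0,1)$. Theorem \ref{thm:main} states that all these economies have a unique equilibrium if and only if
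\[
m(z)\ \text{is nondecreasing}\qquad\text{and}\qquad m(z)/z\ \text{is nonincreasing}.
\]
In other words, \emph{the elasticity of the margin with respect to volatility must lie between zero and one}. The two endpoints correspond to constant margins and to value-at-risk margins. Uniqueness holds among all It\^o price systems in a Brownian filtration, which may contain noise unrelated to dividends. Competing equilibria need not be Markovian, complete, free of bubbles or endowed with bounded coefficients. When the condition fails, we exhibit an economy in which the date of a funding crisis is indeterminate.

The second contribution is a description of the spread in the determinate case. It is a bounded function of the wealth share of banks and vanishes when banks are rich. Unless it vanishes identically, term spreads of short tenors are strictly positive in every state, including those with $\varphi_t=0$. Depending on the signs of two explicit constants, funding crises can disappear, become permanent or recur forever.

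The closest earlier work is \cite{GP11}, from which we take the model and the identification of $\varphi$ with a Lagrange multiplier. There and in \cite{Cha13,Cha15,Ryt14,Abb17}, Markovian equilibria with margins are characterized by differential equations and, apart from special cases, computed numerically; \cite{Ryt14} allows margins to depend on volatility. Equilibria with constraints have been constructed for logarithmic agents \cite{DM97}, for constraints on portfolio risk \cite{Pri13} and under limited participation \cite{BC98,Wes22,GLL24}. Financial frictions are also known to produce multiplicity, sunspots and bubbles in various models \cite{BCLP08,BP09,Hug12,KM,Lar26}. To our knowledge, neither the characterization above nor uniqueness among all equilibria for constant margins appears in this literature.

We use several established ideas. The ratio of marginal utilities serves as a state variable, as in \cite{CH01,BC98}, and constraints are priced by shadow rates, as in \cite{CK92}. An arbitrary equilibrium is compared with a smooth Markovian one, as in the four step scheme of \cite{MPY94}, through a change of measure of the kind used in \cite{BH98}. The additional ingredient is a global stability estimate for the feedback between margins and volatility (Lemmata \ref{lem:static} and \ref{lem:vector}). It holds even when this feedback is not a contraction.

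Section \ref{sec:model} presents the economy and the main theorem. Section \ref{sec:markov} constructs a Markovian equilibrium. Section \ref{sec:det} proves its uniqueness and the converse statement. Section \ref{sec:spread} deals with term rates and the long run.

\section{An exchange economy with roll-over risk}\label{sec:model}

We introduce the agents in Section \ref{sec:setting} and the markets in Section \ref{sec:markets}, and state the main result in Section \ref{sec:main}. The space $(\Omega,\cF,\bP)$ carries a Brownian motion $W=(W^1,\dots,W^d)$, for a fixed $d\geq1$, with augmented filtration $(\cF_t)_{t\geq0}$. We write $E_t$ for conditional expectation and $\eo:=(1,0,\dots,0)$. All processes are progressively measurable and are identified if they agree $\mathrm{d}t\otimes\bP$-a.e. The letter $K$ denotes a finite constant that may change from line to line.

\subsection{Setting}\label{sec:setting}

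One unit of a stock pays the dividend
\[
\ud C_t=C_t(\mu\ud t+\sigma\ud W^1_t),\qquad C_0=1,\quad\sigma>0.
\]
The remaining components of $W$ are sunspots. There are two representative price-taking agents, \emph{households} ($h$) and \emph{banks} ($b$), with utilities
\[
U_h(c)=E\int_0^\infty e^{-\rho_ht}\,\frac{c_t^{1-\gamma}}{1-\gamma}\ud t,
\qquad
U_b(c)=E\int_0^\infty e^{-\rho_bt}M_t\log c_t\ud t.
\]
Here $\gamma,\rho_h,\rho_b>0$, and $\gamma=1$ stands for logarithmic utility. The density $M_t:=\exp(\delta W^1_t-\delta^2t/2)$ describes the beliefs of banks, so that $\delta=0$ means common beliefs. A utility equals $-\infty$ if the negative part of its integrand is not integrable. Banks initially own a fraction $\omega_0\in(0,1)$ of the stock, and households own the rest.

\begin{defn}\label{def:economy}
An \emph{economy} is a vector $(\mu,\sigma,\gamma,\rho_h,\rho_b,\delta,\omega_0)$ as above such that
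\[
\kappa:=\delta+(\gamma-1)\sigma>0
\qquad\text{and}\qquad
\beta:=\rho_h+(\gamma-1)\bigl(\mu-\gamma\sigma^2/2\bigr)>0.
\]
\end{defn}

The first condition says that banks are the agents who seek leverage. To interpret the second, let $N_t:=e^{-\rho_ht}C_t^{1-\gamma}$, so that
\[
\ud N_t=N_t\bigl(-\beta\ud t+(1-\gamma)\sigma\ud W^1_t\bigr).
\]
Then $\beta>0$ holds exactly when $U_h(C)$ is finite.

\subsection{Funding markets and equilibrium}\label{sec:markets}

A \emph{price system} consists of a secured rate $r$, an unsecured interbank rate $r+\varphi$ and a strictly positive stock price $S^1$ with
\begin{equation}\label{eq:stock}
\ud S^1_t+C_t\ud t=S^1_t\bigl((r_t+\alpha_t)\ud t+\Sigma_t\cdot\ud W_t\bigr).
\end{equation}
We only require that $|r|+|\varphi|+|\alpha|+|\Sigma|^2$ be a.s.\ locally integrable in time. In particular, $\Sigma$ may vanish or load on sunspots.

A \emph{plan} $(c,\pi,\eta)$ specifies a consumption rate $c>0$ and the fractions $\pi$ and $\eta$ of wealth held in the stock and in unsecured loans. Its wealth $V$ starts from the value of the agent's endowment and satisfies
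\[
\ud V_t=V_t\bigl((r_t+\pi_t\alpha_t+\eta_t\varphi_t)\ud t+\pi_t\Sigma_t\cdot\ud W_t\bigr)-c_t\ud t.
\]
The integrals must be well defined and $V$ must remain strictly positive.

Households have no access to the interbank market. Their plans are \emph{admissible} if $\eta=0$. A \emph{margin rule} is a continuous function $m:[0,\infty)\to(0,1)$, and a plan of banks is admissible if
\begin{equation}\label{eq:constraint}
\pi_t\geq0\qquad\text{and}\qquad m(|\Sigma_t|)\,\pi_t+\eta_t\leq1.
\end{equation}
Thus a fraction $m(|\Sigma_t|)$ of the stock position cannot be financed by secured borrowing. It has to be covered by equity or by rolling over unsecured debt.

\begin{defn}
An \emph{equilibrium} is a price system together with admissible plans $(c^i,\pi^i,\eta^i)$, $i\in\{h,b\}$, that have finite utility, are optimal among admissible plans, and clear all markets:
\[
c^h+c^b=C,\qquad \pi^hV^h+\pi^bV^b=S^1,\qquad V^h+V^b=S^1,\qquad\eta^b=0.
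\]
\end{defn}

We denote the marginal utility processes by
\begin{equation}\label{eq:xi}
\xi^h_t:=e^{-\rho_ht}(c^h_t)^{-\gamma},\qquad\xi^b_t:=e^{-\rho_bt}M_t/c^b_t.
\end{equation}

\subsection{The main result}\label{sec:main}

The relevant property of a margin rule is the following.

\begin{ass}\label{ass:m}
The function $m$ is nondecreasing, and $z\mapsto m(z)/z$ is nonincreasing on $(0,\infty)$.
\end{ass}

\begin{thm}\label{thm:main}
For a margin rule $m$, the following statements are equivalent:
\begin{enumerate}[(i)]
\item Assumption \ref{ass:m} holds;
\item every economy in the sense of Definition \ref{def:economy} has exactly one equilibrium;
\item in every such economy, all equilibria have the same spread $\varphi$.
\end{enumerate}
\end{thm}
\begin{proof}
Theorems \ref{thm:exist} and \ref{thm:unique} below show that (i) implies (ii). Clearly (ii) implies (iii). By Theorem \ref{thm:mult}, (iii) fails whenever (i) fails.
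\end{proof}

\begin{rem}[Examples]
Assumption \ref{ass:m} holds for constant margins. It also holds for the value-at-risk rule $m(z)=qz$, $q>0$, truncated by a floor and a cap in $(0,1)$. It fails for a rule that is proportional to the variance on some interval, and for a schedule that passes steeply from one level to another.
\end{rem}

\section{Construction of a Markovian equilibrium}\label{sec:markov}

Section \ref{sec:static} solves the instantaneous feedback between margins and volatility. Section \ref{sec:ode} then determines the price-dividend ratio, and Section \ref{sec:verif} verifies that the result is an equilibrium.

\subsection{The margin equation}\label{sec:static}

We parametrize the consumption share $x\in(0,1)$ of banks by $y\in\R$, through $e^y=x/(1-x)^\gamma$. Define the following functions of $y$:
\[
p:=\frac{1-x}{1-x+\gamma x},\qquad G:=(1-x)^{-\gamma},\qquad g:=(1-x)G.
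\]
They satisfy
\begin{equation}\label{eq:ident}
x'/x=p,\qquad G'/G=1-p,\qquad xG=e^y,\qquad G=g+e^y.
\end{equation}
The function $p$ decreases from $1$ to $0$ and has bounded derivatives. Since $G/(1+e^y)=1/((1-x)^\gamma+x)$ and $e^{-y}g=(1-x)/x$, there are positive constants $K_1,K_2$ and, for every $\eps>0$, a constant $D_\eps>0$ such that
\begin{equation}\label{eq:Gbounds}
K_1(1+e^y)\leq G(y)\leq K_2(1+e^y),\qquad g(y)\leq D_\eps+\eps e^y.
\end{equation}

Let $k(z):=z/m(z)$ for $z\geq0$ and $k(z):=0$ for $z<0$. This is the largest wealth volatility available to a bank without unsecured debt when the stock volatility is $z$. Note that $k(z)>z$ for $z>0$. Under Assumption \ref{ass:m}, $k$ is nondecreasing and $k(z)/z$ is nonincreasing on $(0,\infty)$. Hence $k$ is Lipschitz with constant $\ell:=1/m(0)$.

To motivate the next equation, suppose that $S^1=CF(Y)/G(Y)$ and $V^b=Cx(Y)/\rho_b$, where $Y$ has diffusion coefficient $v\eo$. By \eqref{eq:ident}, bank wealth has volatility $s=\sigma+pv$ and the stock has volatility $a\sigma+(1-a)s$, where
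\begin{equation}\label{eq:a}
a:=\frac{1-j}{p},\qquad j:=\frac{F'}{F}.
\end{equation}
Unconstrained risk sharing corresponds to $v=\kappa$, that is, to $s=\bar s:=\sigma+\kappa p$. This leads to the \emph{margin equation}
\begin{equation}\label{eq:static}
s=\Phi(s),\qquad\text{where }\ \Phi(t):=\min\bigl\{\bar s,\;k\bigl(a\sigma+(1-a)t\bigr)\bigr\}.
\end{equation}

\begin{lem}\label{lem:static}
Suppose that Assumption \ref{ass:m} holds. For $a>0$ and $\bar s\in(\sigma,\sigma+\kappa]$, equation \eqref{eq:static} has a unique solution $s^*=s^*(a,\bar s)$. It belongs to $(\sigma,\bar s]$, and
\begin{equation}\label{eq:stab}
|t-s^*|\leq\max\Bigl\{1,\frac{\sigma+\kappa}{a\sigma}\Bigr\}\,|t-\Phi(t)|,\qquad\text{for all }t\geq0.
\end{equation}
With the convention $s^*(0,\bar s):=\bar s$, the function $s^*$ is continuous. It is Lipschitz on $\{a\geq a_0\}$ for every $a_0>0$.
\end{lem}
\begin{proof}
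Since $\Phi(\sigma)>\sigma$ and $\Phi(\bar s)\leq\bar s$, there is a solution $s^*\in(\sigma,\bar s]$. If $a\geq1$, then $\Phi$ is nonincreasing and $|t-s^*|\leq|t-\Phi(t)|$. If $a<1$, then $z(t):=a\sigma+(1-a)t$ is positive and increasing, and $\Phi(t)/z(t)$ is nonincreasing. For $t\geq s^*$ this gives
\[
t-\Phi(t)\geq t-s^*\frac{z(t)}{z(s^*)}=\frac{a\sigma}{z(s^*)}(t-s^*),
\]
and the reverse inequality holds for $t\leq s^*$. As $z(s^*)\leq\sigma+\kappa$, we obtain \eqref{eq:stab}, and hence uniqueness.

For $t\in[\sigma,\sigma+\kappa]$, replacing $(a,\bar s)$ by $(a',\bar s')$ changes $\Phi(t)$ by at most $|\bar s-\bar s'|+\ell\kappa|a-a'|$. Applying \eqref{eq:stab} to $t=s^*(a',\bar s')$ gives the Lipschitz property. Finally, $k(\bar s)>\bar s$ implies that $s^*=\bar s$ in a neighbourhood of every point with $a=0$.
\end{proof}

Under Assumption \ref{ass:m}, we can therefore define a continuous function on $\R\times[0,1]$ by
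\[
\cV(y,j):=\frac1{p(y)}\Bigl(s^*\Bigl(\frac{1-j}{p(y)},\,\sigma+\kappa p(y)\Bigr)-\sigma\Bigr)\in(0,\kappa].
\]
If $v=\cV(y,j)<\kappa$, then $\sigma+pv=k(\sigma+(j-1+p)v)\geq k(\sigma)-\ell v$. Consequently,
\begin{equation}\label{eq:v0}
\cV\geq v_0:=\min\Bigl\{\kappa,\frac{k(\sigma)-\sigma}{1+\ell}\Bigr\}>0.
\end{equation}

\subsection{The price-dividend ratio}\label{sec:ode}

Let
\[
\cL^vu:=\tfrac12v^2(u''-u')+(\beta-\rho_b)u'-\beta u,\qquad F_0(y):=\frac1\beta+\frac{e^y}{\rho_b},\qquad B_\eps(y):=\frac{D_\eps}\beta+\frac{\eps e^y}{\rho_b}.
\]
Whatever the value of $v$, we have $\cL^v1=-\beta$ and $\cL^ve^y=-\rho_be^y$. In particular, $\cL^vF_0=-(1+e^y)$.

\begin{lem}\label{lem:linear}
Let $v_0>0$ and let $v:\R\to[v_0,\kappa]$ be continuous. The equation $\cL^vF=-G$ has a unique $\cC^2$ solution with $F/F_0$ bounded. It has the following properties:
\begin{enumerate}[(i)]
\item $K_1F_0\leq F\leq K_2F_0$, and $f:=F-e^y/\rho_b$ satisfies $0<f\leq B_\eps$ for all $\eps>0$;
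\item $j=F'/F$ satisfies $0\leq j<1$ and $|j'|\leq K_3$, where $K_3$ does not depend on $v$;
\item $j(-\infty)=0$ and $j(+\infty)=1$, and $\omega:=e^y/(\rho_bF)$ is an increasing bijection from $\R$ onto $(0,1)$.
\end{enumerate}
\end{lem}
\begin{proof}
We first prove a comparison principle: if $w=u/F_0$ is bounded and $\cL^vu\geq0$, then $u\leq0$. Indeed, $\frac12v^2w''+q_1w'-q_0w\geq0$, where $q_0,q_1$ are bounded and $q_0=(1+e^y)/F_0\geq\min\{\beta,\rho_b\}$. Evaluating at a maximum point of $w-\eps\sqrt{1+y^2}$ and letting $\eps\to0$ gives $\sup w\leq0$. Uniqueness follows.

(i) The solution on $[-n,n]$ with boundary values $K_1F_0$ lies between $K_1F_0$ and $K_2F_0$, by \eqref{eq:Gbounds} and the maximum principle. The equation then bounds its first two derivatives locally, uniformly in $n$, and a subsequence converges to a solution on $\R$. Since $\cL^vf=-g$, comparison yields $0\leq f\leq B_\eps$. At a zero of $f$ we would have $\cL^vf\geq0$, which is impossible.

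(ii) Suppose that $F'(y_*)<0$. Then $\overline F:=\sup_{y\leq y_*}F(y)$ is finite and exceeds $F(y_*)$. For small $\eps>0$, the function $F(y)+\eps y$ has an interior maximum on $(-\infty,y_*]$. Evaluate the equation there and let $\eps\to0$. Since $G$ is increasing, we get $\beta\overline F\leq G(y_*)$. On the other hand, $F$ attains its minimum over $[y_*,\infty)$ at some $y_1>y_*$, and $\beta F(y_1)\geq G(y_1)\geq G(y_*)$. This contradicts $F(y_1)<F(y_*)<\overline F$. Hence $j\geq0$.

The function $H:=e^{-y}F$ solves
\[
\tfrac12v^2(H''+H')+(\beta-\rho_b)H'=\rho_bH-1/x,
\]
and $1/x$ is decreasing. The preceding argument, with $y$ replaced by $-y$, gives $H'\leq0$. Suppose that $H'(y_*)=0$. Then $H''(y_*)=0$, so the right-hand side vanishes at $y_*$. Its derivative there is $p/x>0$. An integrating factor shows that $H'>0$ immediately to the right of $y_*$, a contradiction. Hence $j<1$. The bound on $j'$ follows from (i) and
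\[
\tfrac12v^2\bigl(j'-j(1-j)\bigr)=\beta-(\beta-\rho_b)j-G/F.
\]

(iii) The monotone functions $\log F$ and $\log H$ have finite limits at $-\infty$ and $+\infty$, respectively. Their derivatives $j$ and $j-1$ are Lipschitz and therefore vanish at the corresponding end. Finally, $\omega'/\omega=1-j>0$, and the limits of $\omega$ follow from (i).
\end{proof}

\begin{prop}\label{prop:ode}
Suppose that Assumption \ref{ass:m} holds. There is a Lipschitz function $v:\R\to[v_0,\kappa]$ such that the associated solution $F$ of Lemma \ref{lem:linear} satisfies $v(y)=\cV(y,j(y))$ for all $y$. Moreover, $v(y)=\kappa$ for all large $y$, and $v(-\infty)=\min\{\kappa,k(\sigma)-\sigma\}$.
\end{prop}
\begin{proof}
The $K_3$-Lipschitz functions $j:\R\to[0,1]$ form a convex set that is compact for locally uniform convergence. Given such a $j$, let $v=\cV(\cdot,j(\cdot))$ and let $F$ be given by Lemma \ref{lem:linear}. By \eqref{eq:v0} and that lemma, $j\mapsto F'/F$ maps the set into itself.

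This map is continuous. Indeed, if $j_n\to j$, then $v_n\to v$ locally uniformly, and the solutions $F_n$ are locally bounded in $\cC^2$. Every limit point in $\cC^1_{\rm loc}$ solves $\cL^vF=-G$ and lies between $K_1F_0$ and $K_2F_0$, so it equals $F$. The Schauder--Tychonoff theorem gives a fixed point.

As $y\to+\infty$, both $\bar s$ and $a\sigma+(1-a)\bar s=\sigma+(j-1+p)\kappa$ tend to $\sigma$. Since $k(\sigma)>\sigma$, we have $s^*=\bar s$ and $v=\kappa$ for large $y$. As $y\to-\infty$, we have $p\to1$ and $a\to1$, which gives the other limit. It also follows that
\begin{equation}\label{eq:halfline}
\text{$a$ and $p$ are Lipschitz and bounded away from zero on every half-line $(-\infty,\bar y]$.}
\end{equation}
By Lemma \ref{lem:static}, $v$ is Lipschitz.
\end{proof}

\subsection{Verification}\label{sec:verif}

The next proposition does not need Assumption \ref{ass:m}, and we shall use it again in Section \ref{sec:mult}. For $v\in\R$, set
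\[
b(v):=\beta-\rho_b-v^2/2+(\gamma-1)\sigma v.
\]

\begin{prop}\label{prop:verif}
Let $m$ be any margin rule, and let $F\in\cC^2$ have properties (i)--(iii) of Lemma \ref{lem:linear}. Let $(v_t)$ be a process with values in $(0,\kappa]$ and let
\begin{equation}\label{eq:Y}
\ud Y_t=b(v_t)\ud t+v_t\ud W^1_t,\qquad\omega(Y_0)=\omega_0.
\end{equation}
Suppose that $\cL^{v_t}F(Y_t)=-G(Y_t)$ and that $s_t:=\sigma+p(Y_t)v_t$ solves \eqref{eq:static}, with $a$ and $\bar s$ evaluated at $Y_t$. Then there is an equilibrium with
\begin{equation}\label{eq:equil}
S^1=C\,\frac{F(Y)}{G(Y)},\qquad c^b=Cx(Y),\qquad\varphi_t=(\kappa-v_t)s_t.
\end{equation}
\end{prop}
\begin{proof}
All volatilities in this proof are multiples of $\eo$, and we treat them as scalars. Set $V^b:=c^b/\rho_b$, $c^h:=C-c^b$ and $V^h:=S^1-V^b$. Then $V^b/S^1=\omega(Y)$ and $\xi^h=NG(Y)/C$, so that
\[
\xi^hS^1=NF(Y),\qquad\xi^hV^b=Ne^Y/\rho_b,\qquad\xi^hV^h=Nf(Y)>0.
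\]
The volatility of $V^b$ is $s$. That of $S^1$ is $\Sigma=a\sigma+(1-a)s$, which is positive because $k(\Sigma)\geq s>0$. Define $r,\tilde r,\theta^h,\theta^b$ by
\[
\ud\xi^h=-\xi^h(r\ud t+\theta^h\ud W^1),\qquad\ud\xi^b=-\xi^b(\tilde r\ud t+\theta^b\ud W^1).
\]
These processes are bounded, with $\theta^h=\gamma\sigma-(1-p)v$ and $\theta^b=s-\delta$. Hence $\nu:=\theta^h-\theta^b=\kappa-v$.

By \eqref{eq:Y}, the drift of $Nu(Y)$ is $N\cL^vu(Y)$ for every $u\in\cC^2$. Thus $\xi^hS^1$ and $\xi^hV^b$ have drifts $-\xi^hC$ and $-\xi^hc^b$. It follows that \eqref{eq:stock} holds with $\alpha=\Sigma\theta^h$ and that $V^b$ is the wealth of the plan $(c^b,s/\Sigma,0)$. This plan is admissible because $s\leq k(\Sigma)$. By linearity, $V^h$ is the wealth of the plan that consumes $c^h$ and holds the rest of the stock. All markets clear.

The process $\xi^bV^b=e^{-\rho_bt}M/\rho_b$ has drift $-\xi^bc^b$. Comparing with $\xi^hV^b$, we find $\tilde r-r=\nu s=\varphi$. If $\nu>0$, then $s<\bar s$ and so $s=k(\Sigma)$. Therefore $\nu\Sigma=m(\Sigma)\varphi$ in all cases. For any admissible plan of banks, the drift of $\xi^bV+\int_0^\cdot\xi^bc\ud t$ is then
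\begin{equation}\label{eq:super}
\xi^bV(\pi\Sigma\nu+\eta\varphi-\varphi)=\xi^bV\varphi\,\bigl(m(\Sigma)\pi+\eta-1\bigr)\leq0.
\end{equation}
For households, the corresponding drift with $\xi^h$ is zero. By Fatou's lemma, every admissible plan of agent $i$ satisfies $E\int_0^\infty\xi^ic\ud t\leq\xi^i_0V^i_0$.

Equality holds for $c=c^i$. For banks, both sides equal $1/\rho_b$. For households, note that $\log N$ and $Y$ have bounded coefficients. Hence $Nf(Y)+\int_0^\cdot Ng(Y)\ud t$ is a true martingale, and $E[N_tf(Y_t)]\leq K(e^{-\beta t}+e^{-\rho_bt})\to0$.

The utilities $U_i(c^i)$ are finite. For power utility this follows from the equality just proved, and for logarithmic utility from the bounded coefficients of $\log c^i$. Concavity now gives
\[
U_i(c)\leq U_i(c^i)+E\int_0^\infty\xi^i_t(c_t-c^i_t)\ud t\leq U_i(c^i).\qedhere
\]
\end{proof}

\begin{thm}\label{thm:exist}
Suppose that Assumption \ref{ass:m} holds, and fix an economy. Let $(F,v)$ be as in Proposition \ref{prop:ode}. Then \eqref{eq:Y} with $v_t=v(Y_t)$ has a unique strong solution, and \eqref{eq:equil} defines an equilibrium.
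\end{thm}
\begin{proof}
The coefficients are bounded and Lipschitz, and Proposition \ref{prop:verif} applies by the definition of $\cV$.
\end{proof}

\section{Determinacy and self-fulfilling crises}\label{sec:det}

We derive necessary conditions for an arbitrary equilibrium in Section \ref{sec:foc} and use them to prove uniqueness in Section \ref{sec:unique}. Section \ref{sec:mult} treats margin rules that violate Assumption \ref{ass:m}.

\subsection{First-order conditions}\label{sec:foc}

An arbitrary equilibrium may be incomplete and have unbounded coefficients. We therefore argue by local perturbations of the optimal plans.

\begin{lem}\label{lem:foc}
Suppose that Assumption \ref{ass:m} holds. In any equilibrium, the processes $\xi^i$ in \eqref{eq:xi} have versions that are positive It\^o processes. Denote their volatilities by $-\theta^i$ and let $A:=\Sigma\cdot(\theta^h-\theta^b)$. Then:
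\begin{enumerate}[(i)]
\item $\ud\xi^h=-\xi^h(r\ud t+\theta^h\cdot\ud W)$, $\alpha=\Sigma\cdot\theta^h$ and $\xi^h_tV^h_t=E_t\int_t^\infty\xi^h_uc^h_u\ud u$;
\item $c^b=\rho_bV^b$, $\theta^b=\pi^b\Sigma-\delta\eo$ and $\varphi=\pi^bA$;
\item $A\geq0$ on $\{\pi^b>0\}$, and $A\leq0$ on $\{m(|\Sigma|)\pi^b<1\}$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix an agent and omit the index. The process $J_t:=E_t\int_t^\infty\xi_uc_u\ud u$ is positive, and it is finite because utility is finite. By martingale representation, $\ud J=-\xi c\ud t+J\sigma^J\cdot\ud W$ for some process $\sigma^J$. Let $\theta:=\pi\Sigma-\sigma^J$.

Admissible consumption processes form a convex set. Differentiating utility along a segment, by dominated convergence, we obtain
\begin{equation}\label{eq:var}
E\int_0^\infty\xi_tc'_t\ud t\leq J_0
\end{equation}
for every admissible $c'$ such that $c'/c$ and $c/c'$ are bounded.

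Let $\psi,\Delta\pi,\Delta\eta$ be bounded processes such that $|\psi|\leq1/2$ and $(\pi+\Delta\pi,\eta+\Delta\eta)$ satisfies the agent's constraint. Consider the plan with these weights and with consumption-wealth ratio $(1+\psi)c/V$. Its wealth is $XV$, where $X_0=1$ and
\[
\frac{\ud X}X=\Bigl(-\psi\frac cV+\Delta\pi\,(\alpha-\pi|\Sigma|^2)+\Delta\eta\,\varphi\Bigr)\ud t+\Delta\pi\,\Sigma\cdot\ud W.
\]
The process $JX+\int_0^\cdot\xi c(1+\psi)X\ud t$ has drift $X\Gamma$, with
\[
\Gamma:=\psi c\,(\xi-J/V)+J\bigl(\Delta\pi\,(\alpha-\Sigma\cdot\theta)+\Delta\eta\,\varphi\bigr).
\]
Choose bounded stopping times $\tau_n\uparrow\infty$ up to which $X$, $1/X$, $\int_0^\cdot X|\Gamma|\ud t$ and the local martingale part of this process are bounded. Switch the perturbation off after $\tau_n$. Then \eqref{eq:var} gives $E\int_0^{\tau_n}X\Gamma\ud t\leq0$. The same holds for the perturbation multiplied by $\mathbf 1_{\{\Gamma>0\}}$, and hence $\Gamma\leq0$ a.e.

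Taking $\psi=\pm1/2$ and $\Delta\pi=\Delta\eta=0$ yields $\xi=J/V$. This is a positive It\^o process with volatility $-\theta$. For households, $\Delta\pi=\pm1$ gives $\alpha=\Sigma\cdot\theta^h$, and It\^o's formula for $J/V$ completes (i).

For banks, $J=e^{-\rho_bt}M/\rho_b$. Hence $c^b=\rho_bV^b$ and $\sigma^J=\delta\eo$. Write $m$ for $m(|\Sigma|)$, and recall that $\eta^b=0$ and $0\leq\pi^b\leq1/m\leq\ell$. The choices $(\Delta\pi,\Delta\eta)=(0,-1)$, $(1,-m)$ and $(-\pi^b,1)$ give, respectively,
\[
\varphi\geq0,\qquad A\leq m\varphi,\qquad\varphi\leq\pi^bA.
\]
Thus $\varphi\leq\pi^bA\leq m\pi^b\varphi\leq\varphi$, and equality holds throughout. If $\pi^b>0$, then $A=\varphi/\pi^b\geq0$. If $m\pi^b<1$, then $\varphi=0$ and $A\leq0$.
\end{proof}

\subsection{Uniqueness}\label{sec:unique}

The next lemma extends \eqref{eq:stab} to volatility vectors. The vector $Z$ will be the part of the stock volatility that the Markovian price function does not account for.

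\begin{lem}\label{lem:vector}
Suppose that Assumption \ref{ass:m} holds. Let $a\geq a_0>0$, $\bar s\in(\sigma,\sigma+\kappa]$ and $\Sigma\in\R^d$. Let $s$ be the Euclidean projection of $\bar s\eo$ onto the segment $[0,\Sigma/m(|\Sigma|)]$, and set $Z:=\Sigma-a\sigma\eo-(1-a)s$. Then
\[
|s|\leq\bar s\qquad\text{and}\qquad|s-s^*(a,\bar s)\eo|\leq K|Z|,
\]
where $K$ depends only on $a_0,\sigma,\kappa$ and $\ell$.
\end{lem}
\begin{proof}
The first inequality holds because the segment contains $0$. It implies the second when $|Z|>a\sigma/2$, so assume that $|Z|\leq a\sigma/2$. Let $w:=a\sigma\eo+Z$ and $u:=w/|w|$. Then
\[
u\cdot\eo>0,\qquad|u-\eo|\leq\frac{2|Z|}{a\sigma},\qquad\bigl||w|-a\sigma\bigr|\leq|Z|.
\]
Since $w=\Sigma-(1-a)s$ and $s$ is a multiple of $\Sigma$, the vector $\Sigma$ is a nonzero multiple of $u$. If the multiple were negative, the projection would be $s=0$. This would give $\Sigma=w$, a contradiction. Therefore $\Sigma=|\Sigma|u$ and $s=tu$, where
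\[
t=\min\{\bar s\,u\cdot\eo,\;k(|\Sigma|)\},\qquad|\Sigma|=|w|+(1-a)t.
\]
It follows that $|t-\Phi(t)|\leq\bar s|u-\eo|+\ell|Z|\leq K|Z|$. We conclude by \eqref{eq:stab}, since $|s-s^*\eo|\leq|t-s^*|+\bar s|u-\eo|$.
\end{proof}

\begin{thm}\label{thm:unique}
Suppose that Assumption \ref{ass:m} holds. In every economy, every equilibrium coincides with that of Theorem \ref{thm:exist}.
\end{thm}
\begin{proof}
Let $(F,v)$ be as in Proposition \ref{prop:ode}, with the associated functions $f,j,a,\omega$. Consider an arbitrary equilibrium, with the versions provided by Lemma \ref{lem:foc}.

\emph{Step 1: the state variable.} Define an It\^o process $Y$ by $x(Y)=c^b/C$, and write $\ud Y=\hat b\ud t+\hat v\cdot\ud W$. Functions of $y$ are evaluated at $Y$. From $V^b=Cx/\rho_b$ and $\xi^h=NG/C$, we get
\[
s:=\pi^b\Sigma=\sigma\eo+p\hat v,\qquad\theta^h=\gamma\sigma\eo-(1-p)\hat v.
\]
By Lemma \ref{lem:foc}(ii), $\theta^h-\theta^b=\kappa\eo-\hat v=(\bar s\eo-s)/p$. Lemma \ref{lem:foc}(iii) therefore says that $s$ is the projection of $\bar s\eo$ onto $[0,\Sigma/m(|\Sigma|)]$. Set
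\[
Z:=\Sigma-a\sigma\eo-(1-a)s=\Sigma-\sigma\eo-(j-1+p)\hat v.
\]
By Lemma \ref{lem:vector} and \eqref{eq:halfline}, for every $\bar y\in\R$ there is a constant $K$ such that
\begin{equation}\label{eq:key}
|\hat v|\leq K\quad\text{and}\quad|\hat v-v(Y)\eo|\leq K|Z|\qquad\text{on }\{Y\leq\bar y\}.
\end{equation}

By Lemma \ref{lem:foc}(i) and $\eta^b=0$, the process $\xi^hV^b=Ne^Y/\rho_b$ has drift $-\xi^hc^b=-Ne^Y$. Hence $N_te^{Y_t+\rho_bt}$ is a positive local martingale, which means that
\begin{equation}\label{eq:bhat}
\hat b=\beta-\rho_b-|\hat v|^2/2+(\gamma-1)\sigma\,\hat v\cdot\eo.
\end{equation}

\emph{Step 2: an a priori bound.} Consider the ratio of the stock price to its Markovian value,
\[
R:=\frac{S^1}{CF(Y)/G(Y)}=\frac{\xi^hS^1}{NF(Y)}.
\]
The process $N_te^{Y_t+\rho_bt}$ is a supermartingale. Together with Lemma \ref{lem:foc}(i) and \eqref{eq:Gbounds}, this gives
\[
0<\hat f_t:=\frac{\xi^h_tV^h_t}{N_t}=\frac1{N_t}E_t\int_t^\infty N_ug(Y_u)\ud u\leq B_\eps(Y_t),\qquad\text{for all }\eps>0.
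\]
Since $S^1=V^h+V^b$, we have $R-1=(\hat f-f(Y))/F(Y)$. By Lemma \ref{lem:linear}(i),
\begin{equation}\label{eq:apriori}
|R-1|\leq\chi(Y),\qquad\text{where }\ \chi:=\inf_{n\geq1}\frac{B_{1/n}}{K_1F_0}.
\end{equation}
The function $\chi$ is bounded and tends to zero at $+\infty$. Thus $R$ is close to one precisely where the constants in \eqref{eq:key} deteriorate.

\emph{Step 3: dynamics of $R$.} The process $\xi^hS^1$ has drift $-NG$ and volatility $\Sigma-\theta^h$. By \eqref{eq:bhat} and $\cL^vF=-G$, the process $NF(Y)$ has drift
\[
-NG+\tfrac12N\bigl(|\hat v|^2-v(Y)^2\bigr)(F''-F')
\]
and volatility $(1-\gamma)\sigma\eo+j\hat v$. The difference of the two volatilities is $Z$. It\^o's formula gives
\begin{equation}\label{eq:R}
\ud R=(R-1)\frac GF\ud t+R\,(Z\cdot\ud W-\Xi\ud t),
\end{equation}
where
\[
\Xi:=\tfrac12\bigl(|\hat v|^2-v(Y)^2\bigr)\bigl(j'-j(1-j)\bigr)+Z\cdot\bigl((1-\gamma)\sigma\eo+j\hat v\bigr).
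\]
By \eqref{eq:key}, $|\Xi|\leq K|Z|$ on $\{Y\leq\bar y\}$, with $K$ depending on $\bar y$.

\emph{Step 4: $R=1$.} Fix $\eps>0$ and $0\leq t_0<T$, and let $\tau:=\inf\{t\geq t_0:|R_t-1|\leq\eps\}$. By \eqref{eq:apriori}, $Y$ is bounded above by a constant on $[t_0,\tau)$. The process
\[
\lambda:=\frac{\Xi\,Z}{|Z|^2}\,\mathbf 1_{\{Z\neq0\}}\mathbf 1_{[t_0,\tau)}
\]
is therefore bounded, and $Z\cdot\lambda=\Xi$ on $[t_0,\tau)$. By Girsanov's theorem, $W-\int_0^\cdot\lambda\ud t$ is a Brownian motion on $[0,T]$ under an equivalent probability. Under that probability, \eqref{eq:apriori} and \eqref{eq:R} show that
\[
(R_{t\wedge\tau}-1)\exp\Bigl(-\int_{t_0}^{t\wedge\tau}\frac GF(Y_u)\ud u\Bigr),\qquad t\in[t_0,T],
\]
is a bounded martingale. Let $q:=\inf G/F$, which is positive. Distinguishing the events $\{\tau\leq T\}$ and $\{\tau>T\}$, we obtain
\[
|R_{t_0}-1|\leq\eps+e^{-q(T-t_0)}\sup\chi\qquad\text{a.s.}
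\]
Letting $T\to\infty$ and then $\eps\to0$ gives $R=1$.

\emph{Step 5: identification.} By \eqref{eq:R}, $Z=0$. Then \eqref{eq:key} and \eqref{eq:bhat} give $\hat v=v(Y)\eo$ and $\hat b=b(v(Y))$. Moreover, $\omega(Y_0)=V^b_0/S^1_0=\omega_0$. By pathwise uniqueness, $Y$ is the process of Theorem \ref{thm:exist}. This identifies $S^1$, $c^i$, $V^i$ and $\xi^i$. Since $\Sigma\neq0$, it also identifies $\pi^i$. Lemma \ref{lem:foc} finally identifies $r$ and $\varphi$.
\end{proof}

\begin{rem}[Short sales]
In \cite{GP11}, banks may sell short, and the margin applies to $|\pi|$. Inequality \eqref{eq:super} remains valid in that case. Under Assumption \ref{ass:m}, the equilibrium of Theorem \ref{thm:exist} is therefore also an equilibrium of this variant. By Theorem \ref{thm:unique}, it is the only one in which banks are never short.
\end{rem}

\subsection{Self-fulfilling funding crises}\label{sec:mult}

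We now show that any violation of Assumption \ref{ass:m}, however small, makes the spread indeterminate in some economy.

\begin{thm}\label{thm:mult}
Let $m$ be a margin rule that violates Assumption \ref{ass:m}. There are an economy with $\gamma=1$ and $\delta>0$, and a finite stopping time $\tau_0$ with $\bP(\tau_0>t)>0$ for all $t$, having the following property. For every stopping time $\tau\leq\tau_0$, there is an equilibrium in which $\varphi=0$ on $[0,\tau)$ and $\varphi>0$ on a nondegenerate time interval starting at $\tau$. In particular, this economy has a continuum of equilibria with distinct spreads.
\end{thm}
\begin{proof}
\emph{Step 1: two exposures.} We find $\sigma>0$, $a_*\in(0,\infty)\setminus\{1\}$ and $s_2>s_1>\sigma$ such that $z_i=a_*\sigma+(1-a_*)s_i$ satisfy
\begin{equation}\label{eq:two}
s_1>k(z_1)\qquad\text{and}\qquad s_2<k(z_2).
\end{equation}

Suppose first that $m$ is not nondecreasing. There are $0<z_1<z_2$ and $L>1$ with $1/m(z_1)<L<1/m(z_2)$. Take $a_*=1-1/L$ and $s_i=L(z_i-a_*\sigma)$, with $\sigma$ sufficiently small.

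Otherwise, there are $0<z_2<z_1$ with $k(z_2)>k(z_1)$. Take $\sigma=k(z_1)>z_1$ and $s_i=\sigma+(\sigma-z_i)/(a_*-1)$, with $a_*$ sufficiently large.

\emph{Step 2: the economy.} Let $\gamma=1$, $\mu=0$ and $\rho_b/\rho_h=a_*^2$. Then $\beta=\rho_h$ and $G=1+e^y$. Hence $F:=F_0$ solves $\cL^vF=-G$ for every value of $v$, and it has the properties of Lemma \ref{lem:linear}. By \eqref{eq:a},
\[
a(y)=\frac{1+e^y}{1+e^y/a_*^2},
\]
which moves strictly monotonically from $1$ to $a_*^2$. Choose $y_0$ with $a(y_0)=a_*$, and set $\omega_0:=\omega(y_0)$ and $\delta:=(s_2-\sigma)/p(y_0)$. Then $\kappa=\delta$ and $\bar s(y_0)=s_2$.

\emph{Step 3: two solutions of the margin equation.} Let $v(y)$ be the smallest $u\in[0,\kappa]$ such that
\[
\sigma+pu\geq k\bigl(\sigma+(1-a)pu\bigr),
\]
and let $v(y):=\kappa$ if there is none. Since $k$ is continuous and $k(\sigma)>\sigma$, the number $\sigma+pv(y)$ solves \eqref{eq:static}. As $p\leq1$ and $|1-a|p\leq1$, the same two facts give $\inf v>0$.

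The sign $\iota$ of $1-a(y)$ is constant and $|1-a(y)|$ is increasing. Therefore
\[
\zeta(y):=\kappa\wedge\inf\bigl\{z\geq0:\sigma+z/|1-a(y)|\geq k(\sigma+\iota z)\bigr\}
\]
is nondecreasing. Since $v=\min\{\kappa,\zeta/(|1-a|p)\}$, the function $v$ has locally bounded variation.

By \eqref{eq:two} and continuity, there is a compact interval $I$, with $y_0$ in its interior, on which $v<\kappa$ and on which $\bar s=\sigma+\kappa p$ also solves \eqref{eq:static}.

\emph{Step 4: the equilibria.} We use Nakao's theorem \cite{Nak72}: a scalar time-homogeneous SDE with bounded Borel coefficients has pathwise uniqueness if its diffusion coefficient is bounded below by a positive constant and has locally bounded variation. Combine it with weak existence and the Yamada--Watanabe theorem \cite[Theorem 5.5.15 and Corollary 5.3.23]{KS91}. It follows that
\begin{equation}\label{eq:crisis}
\ud Y_t=b(v(Y_t))\ud t+v(Y_t)\ud W^1_t
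\end{equation}
has a strong solution for every initial distribution.

Let $\tau_0$ be the first time that $Y^0_t:=y_0+b(\kappa)t+\kappa W^1_t$ reaches the boundary of $I$. Given $\tau\leq\tau_0$, set $Y=Y^0$ and $v_t=\kappa$ before $\tau$. From $\tau$ onwards, let $Y$ solve \eqref{eq:crisis} starting at $Y^0_\tau$, and set $v_t=v(Y_t)$. Proposition \ref{prop:verif} gives an equilibrium with $\varphi_t=(\kappa-v_t)s_t$. Shrinking $I$ at the outset, we may assume that $v<\kappa$ on a neighbourhood of $I$. The spread then has the stated behaviour. The times $\tau=t\wedge\tau_0$, $t\geq0$, give distinct spreads.
\end{proof}

\begin{rem}[The two feedback loops]
When $a>1$, deleveraging by banks raises the stock volatility. If margins rise more than proportionally, the risk capacity $k$ falls and validates the deleveraging. This is a margin spiral in the sense of \cite{BP09}. When $a<1$, leverage raises volatility, and the loop closes if margins fall as volatility rises. For $d\geq2$, a sunspot can trigger the crisis: take $\tau=\tau_0\wedge\inf\{t:W^2_t=1\}$.
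\end{rem}

\section{Term rates and the long-run behaviour of the spread}\label{sec:spread}

Throughout this section, Assumption \ref{ass:m} holds. We consider the unique equilibrium, with the scalar notation of the proof of Proposition \ref{prop:verif}. The spread is $\varphi_t=\varphi(Y_t)$, where
\[
\varphi(y)=\bigl(\kappa-v(y)\bigr)\bigl(\sigma+p(y)v(y)\bigr).
\]
By Proposition \ref{prop:ode}, this function is bounded and Lipschitz, and it vanishes for large $y$. As the wealth share of banks tends to zero, it converges to
\[
\varphi_-:=\frac{\sigma}{m(\sigma)}\,\nu_-,\qquad\text{where }\ \nu_-:=\Bigl(\delta+\gamma\sigma-\frac\sigma{m(\sigma)}\Bigr)^+.
\]

\subsection{Spot term rates}

Define
\[
P(t,T):=E_t[\xi^h_T]/\xi^h_t,\qquad\tilde P(t,T):=E_t[\xi^b_T]/\xi^b_t.
\]
The first quantity is the cost to households of replicating a zero-coupon bond. The second is the value to banks of an unsecured term loan, and it defines the term rate through $1+(T-t)L(t,T)=1/\tilde P(t,T)$. The multiplicative spot spread is $S(t,T):=P(t,T)/\tilde P(t,T)$.

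\begin{prop}\label{prop:term}
\begin{enumerate}[(i)]
\item Let banks also trade finitely many term loans at the prices $\tilde P(\cdot,T)$, with their weights added to $\eta$ in \eqref{eq:constraint}. The equilibrium plan of banks, with zero positions in these loans, remains optimal.
\item As $\Delta\downarrow0$, we have $S(t,t+\Delta)=1+\Delta\varphi_t+o(\Delta)$.
\item If the function $\varphi$ is not identically zero, in particular if $\nu_->0$, there is $\Delta_0>0$ such that $S(t,t+\Delta)>1$ for all $\Delta\in(0,\Delta_0]$, whatever the value of $Y_t$.
\end{enumerate}
\end{prop}
\begin{proof}
Since $\xi^b\tilde P(\cdot,T)$ is a martingale, a weight $\eta^T$ in the term loan adds $\xi^bV\varphi\,\eta^T$ to the drift \eqref{eq:super}. The proof of optimality is otherwise unchanged, which gives (i).

By It\^o's formula, $r$ and $\theta^h$ are bounded Lipschitz functions of $Y$. Consider the uniformly parabolic problem
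\[
\partial_\Delta u=\tfrac12v^2\partial_{yy}u+\bigl(b(v)-\theta^hv\bigr)\partial_yu-ru,\qquad u(0,\cdot)=1.
\]
By \cite[Theorem IV.5.1]{LSU68}, it has a classical solution on $[0,1]\times\R$ such that $u$ and $\partial_yu$ are bounded and uniformly H\"older continuous. For $T-t\leq1$, It\^o's formula gives $P(t,T)=u(T-t,Y_t)\geq e^{-\|r\|_\infty}$. The bond volatility $\sigma^T=v\,\partial_yu/u$ therefore tends to zero as $T-t\to0$, uniformly in $y$.

The drift of $\xi^bP(\cdot,T)$ is $\xi^bP(\cdot,T)(\nu\sigma^T-\varphi)$, and $\varphi=\nu s$. Hence
\[
P(t,T)-\tilde P(t,T)=E_t\int_t^T\frac{\xi^b_{t'}}{\xi^b_t}\,P(t',T)\,\nu_{t'}\bigl(s_{t'}-\sigma^T_{t'}\bigr)\ud t'.
\]
This gives (ii). For (iii), choose $\Delta_0\leq1$ such that $|\sigma^T|\leq\sigma$ whenever $T-t\leq\Delta_0$, and recall that $s>\sigma$. The integrand is then nonnegative, and it is positive when $\nu>0$. The nondegenerate diffusion $Y$ enters the nonempty open set $\{v<\kappa\}$ before $T$ with positive probability, from any starting point.
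\end{proof}

Part (iii) exhibits a pure roll-over premium. Term funding is expensive even when the margin constraint is currently slack, because it may bind before the loan matures.

\begin{rem}[Relation to the benchmark approach]
The process $V^*=\xi^h_0/\xi^h$ is the num\'eraire portfolio of the market for the stock and secured loans, and $P(t,T)$ is the corresponding real-world price. Let $\tilde S^0=\exp(\int_0^\cdot(r+\varphi)\ud t)$. Then $\xi^b\tilde S^0$ is a martingale. Thus the pricing relation postulated in \cite[Section 4.2]{FPR23} holds in equilibrium, with the constrained bank as the relevant investor. In \cite{FPR23}, the spot spread is the value of the rolled-over loan. Under fair pricing this is $E_t[\xi^h_T\tilde S^0_T]/(\xi^h_t\tilde S^0_t)$, which agrees with our $S(t,T)$ to first order in the tenor.
\end{rem}

\subsection{Persistence of funding crises}

The drift of $Y$ has the following limits at $+\infty$ and $-\infty$:
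\[
b_+:=b(\kappa),\qquad b_-:=b(\kappa-\nu_-)=b_++\nu_-(\delta-\nu_-/2).
\]

\begin{prop}\label{prop:long}
Suppose that $\nu_->0$.
\begin{enumerate}[(i)]
\item If $b_->0$ and $b_+>0$, then a.s.\ $\varphi_t=0$ for all large $t$.
\item If $b_-<0$ and $b_+<0$, then $\varphi_t\to\varphi_->0$ a.s.
\item If $b_-<0<b_+$, then a.s.\ one of these two outcomes occurs, and each has positive probability.
\item If $b_+<0<b_-$, then $Y$ is positive recurrent, and the fraction of time with $\varphi_t>0$ converges a.s.\ to a constant in $(0,1)$.
\end{enumerate}
\end{prop}
\begin{proof}
The scale density of $Y$ is $\exp(-\int_0^y2b(v)/v^2)$. It decays exponentially at $+\infty$ if $b_+>0$ and at $-\infty$ if $b_-<0$, and it grows exponentially for the opposite signs. By \cite[Proposition 5.5.22]{KS91}, $Y_t\to+\infty$ in case (i) and $Y_t\to-\infty$ in case (ii). In case (iii), $Y$ converges to one of the two ends, each with positive probability. In case (iv), $Y$ is recurrent, and its speed measure is finite with a positive density. The ergodic theorem applies, and both $\{\varphi>0\}$ and $\{\varphi=0\}$ contain half-lines.
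\end{proof}

All four cases occur, since the discount rates can give $b_+$ any value without affecting $b_--b_+$. With common beliefs we have $b_-<b_+$, so that case (iii) is possible: the history of dividend shocks decides whether the spread disappears or becomes permanent. For $\gamma=1$ we have $b_->b_+$, so that case (iv) is possible. Margins then protect optimistic banks from extinction, an effect found for collateral constraints in \cite{Cao18}.

\section{Conclusions}

For the economies of Definition \ref{def:economy}, we have characterized the margin rules under which fundamentals always determine the funding-liquidity spread. They are the rules whose elasticity with respect to volatility lies between zero and one. Under these rules the equilibrium is unique, and it supplies the endogenous spread asked for in \cite{FPR23}. Its Markovian structure is a conclusion of the analysis. Every other rule admits self-fulfilling funding crises in some economy.

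The uniqueness proof uses the logarithmic utility of banks, the constant coefficients of the dividend and the absence of jumps. We do not know whether the characterization survives for other bank preferences or for sunspots that cause prices to jump. Our examples of indeterminacy involve heterogeneous beliefs and discount rates, and the necessity of Assumption \ref{ass:m} within the class of economies with common beliefs remains open.

\end{document}
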